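\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Up}{\mathcal{U}_+}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\cchi}{\boldsymbol{\chi}}
\newcommand{\oomega}{\boldsymbol{\omega}}
\newcommand{\nnu}{\boldsymbol{\nu}}
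\newcommand{\q}{\mathrm{q}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\into}{\int_\Omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\diver}{div}

\title{Optimal therapies without a priori bounds for a brain tumor model
with lactate, viscoelasticity, and damage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cavalleri and Miranville derived first-order optimality conditions for a
brain tumor model controlled by two drugs. They require both controls to lie in a
bounded subset of $L^\infty$, and the chemotherapy to lie in a ball of
$L^2(0,T;H^1)$. We remove these bounds and minimize the same cost over all
nonnegative square integrable controls, in dimensions two and three. We assume that
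the control cost has a positive weight, that the initial tumor density is strictly
below the carrying capacity, and that the tumor and lactate targets are bounded. We
prove that optimal controls exist, that every locally optimal control belongs to
$L^\infty\cap L^2(0,T;H^1)$, and that it is an explicit function of the state and the
adjoint state. In three dimensions the problem is supercritical, and an example shows
that boundedness can fail if the tumor starts at the carrying capacity.
\end{abstract}

\section{Introduction}

The outcome of a treatment for glioma depends on how the drugs are distributed in time
and space, and the optimal control of PDE models is one way to study this dependence.
Cavalleri, Colli, Miranville, and Rocca \cite{CCMR} proposed a model in which a brain
tumor interacts with lactate, with a viscoelastic tissue, and with the damage left by
surgery. Cavalleri and Miranville \cite{CM} added two drugs to it. They proved that
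optimal controls exist and, as their main result, derived first-order necessary
conditions. Control problems for other tumor models are treated, e.g., in \cite{GLS},
\cite{CCR}, \cite{CRS}. The analysis of \cite{CM} rests on two bounds that are built
into the admissible set: a pointwise bound on both drugs, and a bound on the spatial
gradient of the chemotherapy. We show that, under mild conditions on the data, such
bounds are consequences of optimality and need not be imposed.

The closest result of this kind that we know is due to Casas and Wachsmuth \cite{CW}.
They proved that locally optimal $L^2$ controls are bounded when the control enters
additively in a scalar semilinear equation whose nonlinearity is monotone up to a
linear term. The potential in their adjoint equation is bounded from below. Here the
controls multiply functions of the state, and this property is lost. Unbounded
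multiplicative controls have been treated, for instance, in one space dimension when
they act as an absorption \cite{CGS}, and in three dimensions with a cost that
contains a stronger norm than that of $L^2$ \cite{GMR}.

\medskip
\noindent\textbf{The model.} Let $\Omega\subset\RR^n$, $n\in\{2,3\}$, be a bounded
domain with $C^2$ boundary $\Gamma$ and outer normal $\nnu$, and let
$Q:=\Omega\times(0,T)$. The state system of \cite{CM} is
\begin{subequations}\label{eq:state}
\begin{align}
&\partial_t\varphi-\Delta\varphi=F(\varphi,\sigma,z)-\chi_1\ell(\varphi),\label{eq:phi}\\
&\partial_t\sigma-\Delta\sigma+K(\varphi,\sigma,z)=\chi_2S(\varphi,z),\label{eq:sigma}\\
&-\diver\big[\A\eps(\partial_t\uu)+\B(\varphi,z)\eps(\uu)\big]=\ff,\label{eq:u}\\
&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(\varphi,\eps(\uu)),\label{eq:z}
\end{align}
\end{subequations}
where
\[
\ell(\varphi):=\varphi\Big(1-\frac\varphi N\Big),\qquad
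F:=p(\sigma,z)\ell(\varphi)-\varphi g(\sigma,z),\qquad
K:=\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+\sigma}.
\]
The unknowns are the tumor density $\varphi\in[0,N]$, the lactate concentration
$\sigma\ge0$, the displacement $\uu$ with symmetric gradient $\eps(\uu)$, and the
damage $z\in(0,1)$. The control $\cchi=(\chi_1,\chi_2)$ describes a cytotoxic drug and
a drug that acts on the production of lactate. The boundary and initial conditions are
\begin{equation}\label{eq:bc}
\begin{gathered}
\partial_{\nnu}\varphi=\partial_{\nnu}z=0,\quad
\partial_{\nnu}\sigma=\sigma_\Gamma-\sigma,\quad \uu=\mathbf 0
\quad\text{on }\Gamma\times(0,T),\\
(\varphi,\sigma,\uu,z)(0)=(\varphi_0,\sigma_0,\uu_0,z_0).
\end{gathered}
\end{equation}

\noindent\textbf{The cost functional.} We keep the cost of \cite{CM}, namely
$\J:=\J_0+\frac{\alpha_9}{2}\norm{\cchi}_{L^2(Q)}^2$ with
\[
\begin{split}
\J_0:={}&\frac12\int_Q\Big[\alpha_1|\varphi-\varphi_Q|^2+\alpha_4|\sigma-\sigma_Q|^2
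+\alpha_6\gamma(\varphi)|\eps(\uu)|^2+\alpha_7|z-z_Q|^2\Big]\\
&+\into\Big[\frac{\alpha_2}2|\varphi(T)-\varphi_\Omega|^2+\alpha_3\varphi(T)
+\frac{\alpha_5}2|\sigma(T)-\sigma_\Omega|^2+\alpha_8z(T)\Big].
\end{split}
\]
In \cite{CM} it is minimized over
\[
\Uad:=\big\{\cchi:\ \underline{\chi_i}\le\chi_i\le\overline{\chi_i}\ \ (i=1,2),\quad
\norm{\chi_1}_{L^2(0,T;H^1(\Omega))}\le C_{\mathrm{ad}}\big\},
\]
with thresholds in $L^\infty(Q)$. We minimize it over
\[
\Up:=\big\{\cchi\in L^2(Q)^2:\ \chi_1\ge0,\ \chi_2\ge0\big\}.
\]

\noindent\textbf{Aim and plan of the paper.} Our main result is
Theorem~\ref{thm:main}. Besides the hypotheses of \cite{CM}, it assumes that
$\alpha_9>0$, that $\max\varphi_0<N$, and that the targets for $\varphi$ and $\sigma$
are bounded (slightly less suffices, see \ref{H7}). It states that the problem on $\Up$
has a solution, and that every locally optimal control belongs to
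$L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$ and satisfies
\begin{equation}\label{eq:formula}
\chi_1^*=\frac1{\alpha_9}\,\ell(\varphi^*)\,\q^+,\qquad
\chi_2^*=\frac1{\alpha_9}\,S(\varphi^*,z^*)\,\rr^-,
\end{equation}
where $\q$ and $\rr$ are the adjoint variables of $\varphi$ and $\sigma$. Neither of
the first two assumptions can be dropped (Remark~\ref{rem:alpha} and
Example~\ref{ex:sharp}). On the way, we remove the gradient constraint from the theorem
of \cite{CM} without these three assumptions (Theorem~\ref{thm:bounded}).

To see the difficulty, insert \eqref{eq:formula} into the adjoint equation:
\[
-\partial_t\q-\Delta\q=-\alpha_9^{-1}\ell(\varphi^*)\ell'(\varphi^*)(\q^+)^2+\dots
\]
Where $\varphi^*>N/2$, this is a heat equation with a positive quadratic source, and
such equations can blow up. For $n=3$ the scale invariant norms are those of
$L^{5/2}(Q)$ for $\chi_1$ and of $L^\infty(0,T;L^{3/2})$ for $\q$. The cost only
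bounds $\chi_1$ in $L^2(Q)$. We argue in three steps.
\begin{enumerate}[(a)]
\item Since $\varphi$ evolves forward and $\q$ backward, the mixed gradient terms cancel
in the time derivative of $\into(N^2-\varphi^2)(1+\q^2)^{m/2}$. This yields local
estimates for $m$ slightly larger than $1$. They imply that, at a singular point, $\q$
is at least of order $R^{-2}$ on a fixed fraction of arbitrarily small cylinders of
radius $R$.
\item At a positive time, this concentration spreads into the past. There it forces so
much drug that $\varphi<N/2$ near the point, and the quadratic source is switched off.
\item At $t=0$ there is no past. We use instead the almost conservation of the
Hamiltonian, which gives the subcritical information $\q(0)\in L^2(\Omega)$.
\end{enumerate}
Several ingredients have precedents. We work with control--state pairs as in \cite{Lio},
approximate by box constraints as in \cite{CW}, and single out a minimizer by an
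adapted penalization as in \cite{Bar}. Weights depending on a bounded component are
common for forward parabolic systems, see \cite{Tao}. Step (a) ends with a smallness
criterion of the type used in partial regularity theory, see \cite{CKN}. The
Hamiltonian is used as a source of estimates for mean field games in \cite{CLLP}.

Section~\ref{sec:state} lists the hypotheses and studies the state system.
Section~\ref{sec:ocp} proves that optimal controls exist. Section~\ref{sec:adj}
introduces the adjoint system and treats bounded controls. Section~\ref{sec:approx}
derives uniform estimates for approximating problems. In Section~\ref{sec:main} we
exclude singular points and obtain the optimality conditions.

\section{The state system}\label{sec:state}

\subsection{Notation and preliminaries}

\textbf{Notation.} We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $V_0:=H^1_0(\Omega)$, and
$W:=\{v\in H^2(\Omega):\partial_{\nnu}v=0\}$. The norm of $L^a:=L^a(\Omega)$ is
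$\norm{\cdot}_a$, and $L^a(X)$ stands for $L^a(0,T;X)$. We write
\[
E(t_1,t_2):=L^\infty(t_1,t_2;H)\cap L^2(t_1,t_2;V),\qquad E:=E(0,T),
\]
and $v^\pm:=\max\{\pm v,0\}$. Partial derivatives of the nonlinearities are denoted by
$F_{,\varphi}$, $K_{,\sigma}$, and so on. The positive constants $c$ and $C$ may change
from line to line.

\medskip
\noindent\textbf{Useful inequalities.} Since $n\le3$,
\begin{equation}\label{eq:emb}
\norm v_3\le C\norm v_H^{1/2}\norm v_V^{1/2},\qquad
E\hookrightarrow L^2(L^6)\cap L^{2\lambda}(Q),\qquad\lambda:=\frac{n+2}n.
\end{equation}
The Neumann heat semigroup $e^{t\Delta}$ preserves mass. Its kernel $P$ is continuous
for $t>0$ and satisfies
\begin{equation}\label{eq:gauss}
c\,t^{-n/2}e^{-C|x-x'|^2/t}\le P(t,x,x')\le C\,t^{-n/2}e^{-c|x-x'|^2/t}
\end{equation}
for $0<t\le T$ and $x,x'\in\overline\Omega$ (see \cite[Chapter~3]{Dav} and \cite{GS}).
In particular,
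$\norm{e^{t\Delta}v}_b\le Ct^{-\frac n2(\frac1a-\frac1b)}\norm v_a$ for $a\le b$. By
these bounds and Young's convolution inequality, the potentials
\[
\PP f(t):=\int_0^te^{(t-\tau)\Delta}f(\tau)\dd\tau,\qquad
\PP^*f(t):=\int_t^Te^{(\tau-t)\Delta}f(\tau)\dd\tau
\]
are bounded operators
\begin{equation}\label{eq:maps}
L^1(Q)\to L^1(H),\qquad L^{5/3}(Q)\to L^4(Q),\qquad
L^\infty(L^a)\to L^\infty(L^b)\ \ \text{if }0\le\tfrac1a-\tfrac1b<\tfrac23.
\end{equation}
We use the weak comparison principle freely. It shows, in particular, that the Robin
heat semigroup is dominated by $e^{t\Delta}$. Finally, if $\A$ is constant, symmetric,
and strictly positive definite, then
\begin{equation}\label{eq:iso}
-\diver\A\eps(\cdot):W_0^{1,a}\to W^{-1,a}\quad\text{is an isomorphism for }a=2,6.
\end{equation}
This follows from Korn's inequality and the $L^p$ theory of elliptic systems with
constant coefficients, see \cite[Chapter~7]{GM}.

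\subsection{Hypotheses}

The following assumptions hold throughout the paper. They are implied by those
of~\cite{CM}.
\begin{enumerate}[label=(H\arabic*),ref=(H\arabic*),series=hyp]
\item\label{H1} The functions $p,g,k_1,k_2,S\in C^2(\RR^2)$ are nonnegative, bounded,
and Lipschitz continuous. Moreover, $\inf k_2>0$ and $N>0$. We put $p^*:=\sup p$.
\item The tensor $\A$ is constant, symmetric, and strictly positive definite. The tensor
$\B\in C^2(\RR^2)$ is symmetric, bounded, and Lipschitz continuous, and
$\ff\in L^\infty(H)$.
\item The function $\beta\in C^2(0,1)$ is nondecreasing, with $\beta(0^+)=-\infty$ and
$\beta(1^-)=+\infty$. The function $\pi\in C^2(0,1)$ is Lipschitz continuous.
\item $\iota\in L^\infty(Q)$ and
$\Psi\in W^{2,\infty}(\Omega\times\RR\times\RR^{n\times n})$.
\item The data $\sigma_\Gamma$ and $\sigma_0$ are measurable with values in $[0,M_0]$.
Moreover, $\uu_0\in H^2\cap V_0$ and $\varphi_0,z_0\in W$, with $0\le\varphi_0\le N$
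and $0<\min z_0\le\max z_0<1$.
\item\label{H6} The weights $\alpha_i$ are nonnegative,
$\varphi_Q,\sigma_Q,z_Q\in L^2(Q)$, and $\varphi_\Omega,\sigma_\Omega\in H$. The
Carath\'eodory function $\gamma\ge0$ is of class $C^1$ in $\varphi$, and both $\gamma$
and $\gamma':=\partial_\varphi\gamma$ are bounded on $\Omega\times[0,N]$.
\end{enumerate}
The dependence of $\Psi$ and $\gamma$ on $x$ is not displayed. For the main theorem we
add one more hypothesis, which is in force only where we say so.
\begin{enumerate}[resume*=hyp]
\item\label{H7} $\alpha_9>0$, $\ \max\varphi_0<N$,
$\ \varphi_Q,\sigma_Q\in L^\infty(H)$, and
$\varphi_\Omega,\sigma_\Omega\in L^\infty(\Omega)$.
\end{enumerate}

\begin{remark}
All controls in this paper satisfy $\chi_2\ge0$. This is what guarantees
$\sigma\ge0$, which is also part of the notion of solution in \cite{CM}. For
$\varphi\in[0,N]$ and $\sigma\ge0$, the functions $F$, $F_{,\varphi}$, and $K$ are
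bounded together with their first derivatives, and $K_{,\sigma}\ge0$.
\end{remark}

\subsection{Well-posedness for bounded controls}

\begin{defn}
Let $\cchi\in L^2(Q)^2$ with $\chi_2\ge0$. A state associated with $\cchi$ is a weak
solution of \eqref{eq:state}--\eqref{eq:bc} such that
\[
\varphi,z\in H^1(H)\cap L^2(W),\qquad\sigma\in H^1(V')\cap L^2(V),\qquad
\uu\in W^{1,\infty}(V_0),
\]
and $0\le\varphi\le N$, $\sigma\ge0$, $0<z<1$ a.e.\ in $Q$.
\end{defn}

By comparison, every state satisfies
\begin{equation}\label{eq:sigmabound}
\sigma\le M_0+C\,\PP\chi_2.
\end{equation}
In \cite{CM} the strain is bounded in $L^6$ through an $H^2$ estimate, which requires
derivatives of $\varphi$. Using \eqref{eq:iso} instead, we need no regularity of
$\varphi$.

\begin{lemma}\label{lem:mech}
For every measurable $\varphi:Q\to[0,N]$, equations \eqref{eq:u}--\eqref{eq:z} with
their boundary and initial conditions have a unique solution $(\uu,z)$ in the above
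class. With constants independent of $\varphi$,
\begin{equation}\label{eq:mech}
0<z_*\le z\le z^\sharp<1,\qquad
\norm\uu_{W^{1,\infty}(W^{1,6})}+\norm z_{H^1(H)\cap L^2(W)}\le C.
\end{equation}
If $\xi$ is the difference of two such functions $\varphi$, the difference
$(\oomega,\zeta)$ of the solutions satisfies
\begin{equation}\label{eq:mechlip}
\norm\oomega_{H^1(0,t;V_0)}+\norm\zeta_{E(0,t)}\le C\norm\xi_{L^2(0,t;L^3)},
\qquad 0<t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be a bound for $|\iota|+|\Psi|$. Choose $z_*\le\min z_0$ and
$z^\sharp\ge\max z_0$ in $(0,1)$ with $(\beta+\pi)(z_*)\le-b$ and
$(\beta+\pi)(z^\sharp)\ge b$. These constants are a subsolution and a supersolution of
\eqref{eq:z}. Hence $z_*\le z\le z^\sharp$, as in \cite[Proposition~2.8]{CM}, and we may
treat $\beta$ as a Lipschitz function.

Given $\hat z\in E$, consider \eqref{eq:u} with $\B(\varphi,\hat z)$. By
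\eqref{eq:iso}, it is a linear differential equation with uniformly bounded operators,
both in $V_0$ and in $W_0^{1,6}$. Since $\uu_0\in W_0^{1,6}$ and
$H\hookrightarrow W^{-1,6}$, its unique solution obeys \eqref{eq:mech}. Let $z$ be the
corresponding solution of \eqref{eq:z}. It also obeys \eqref{eq:mech}.

Take two pairs $(\varphi,\hat z)$ with difference $(\xi,\hat\zeta)$. Testing the
difference of the equations \eqref{eq:u} with $\partial_t\oomega$ and using the $L^6$
bound on the strain, we get
$\norm{\partial_t\oomega}_{V_0}\le C(\norm\oomega_{V_0}+\norm\xi_3+\norm{\hat\zeta}_3)$.
Gronwall's lemma and the energy estimate for $\zeta$ then give
\begin{align*}
\norm\oomega_{H^1(0,t;V_0)}^2&\le C\norm\xi_{L^2(0,t;L^3)}^2
+C\norm{\hat\zeta}_{E(0,t)}^2,\\
\norm\zeta_{E(0,t)}^2&\le C\norm\xi_{L^2(0,t;L^3)}^2
+C\int_0^t\norm{\hat\zeta}_{E(0,\tau)}^2\dd\tau.
\end{align*}
With $\xi=0$, this shows that an iterate of $\hat z\mapsto z$ is a contraction of $E$.
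With $\hat\zeta=\zeta$, it gives \eqref{eq:mechlip}.
\end{proof}

\begin{prop}\label{prop:wp}
Every $\cchi\in L^\infty(Q)^2$ with $\chi_2\ge0$ has a unique state. The difference
$(\xi,\rho,\oomega,\zeta)$ of the states of two such controls $\cchi+\hh$ and $\cchi$
satisfies
\begin{equation}\label{eq:lip}
\norm\xi_E+\norm\rho_E+\norm\oomega_{H^1(V_0)}+\norm\zeta_E\le C\norm\hh_{L^2(Q)},
\end{equation}
where $C$ depends on an $L^\infty$ bound for the controls. Existence and uniqueness
persist if a term $-w\varphi$, with $0\le w\in L^\infty(Q)$, is added to the right-hand
side of \eqref{eq:phi}.
\end{prop}

\begin{proof}
Given $\hat\varphi\in E$ with values in $[0,N]$, take $(\uu,z)$ from
Lemma~\ref{lem:mech}. Solve \eqref{eq:sigma} with $\hat\varphi$ in place of $\varphi$,
and then solve \eqref{eq:phi}. These are scalar equations whose nonlinearities become
Lipschitz after truncation, and comparison gives $\sigma\ge0$ and $0\le\varphi\le N$.
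For differences, the energy estimates and \eqref{eq:mechlip} yield
\begin{align*}
\norm\rho_{E(0,t)}+\norm\zeta_{E(0,t)}&\le C\norm{\hat\xi}_{E(0,t)}
+C\norm\hh_{L^2(Q)},\\
\norm\xi_{E(0,t)}^2&\le C\int_0^t\norm{\hat\xi}_{E(0,\tau)}^2\dd\tau
+C\norm\hh_{L^2(Q)}^2.
\end{align*}
We conclude by the contraction principle and Gronwall's lemma, as before.
\end{proof}

\subsection{A strict separation property for the tumor}

\begin{lemma}\label{lem:sep}
Assume that $\max\varphi_0<N$, and set $\delta:=e^{-p^*T}(1-\max\varphi_0/N)\in(0,1]$.
Every state associated with a control in $\Up$ satisfies $\varphi\le(1-\delta)N$. This
remains true with the additional term $-w\varphi$, and for any initial datum with values
in $[0,\max\varphi_0]$.
\end{lemma}

\begin{proof}
We have $(\partial_t-\Delta)(N-\varphi)\ge-p^*\ell(\varphi)\ge-p^*(N-\varphi)$, and the
claim follows by comparison.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

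An unbounded control may have more than one state, see Example~\ref{ex:sharp}. We
therefore call \emph{admissible pair} a control in $\Up$ together with one of its
states, and we consider the problem
\begin{equation}\label{eq:ocp}
\text{minimize $\J$ over all admissible pairs.}
\end{equation}
A pair $(\cchi^*,(\varphi^*,\sigma^*,\uu^*,z^*))$ is \emph{locally optimal} if, for some
$d_0>0$, it minimizes $\J$ among the admissible pairs with
\begin{equation}\label{eq:nbhd}
\norm{\cchi-\cchi^*}_{L^2(Q)}+\norm{\varphi-\varphi^*}_{L^2(Q)}\le d_0.
\end{equation}

\begin{lemma}\label{lem:compact}
Consider admissible pairs whose controls $\cchi^j$ converge weakly in $L^2(Q)^2$ to
$\cchi$, and whose initial tumor densities converge in $V$ to $\varphi_0$. Along a
subsequence, the states converge to a state associated with $\cchi$, strongly in
$E\times L^2(Q)\times H^1(V_0)\times E$. Moreover,
$\sigma^j(T)\rightharpoonup\sigma(T)$ in $H$, and $\J_0$ is lower semicontinuous along
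this subsequence.
\end{lemma}

\begin{proof}
The reaction terms in \eqref{eq:phi}--\eqref{eq:sigma} are bounded in $L^2(Q)$. So
$\varphi^j$ is bounded in $H^1(H)\cap L^\infty(V)\cap L^2(W)$, and $\sigma^j$ in
$H^1(V')\cap L^2(V)$. The convergences follow from the Aubin--Lions theorem
\cite[Corollary~4]{Sim} and \eqref{eq:mechlip}. We may assume that $\ell(\varphi^j)$,
$S(\varphi^j,z^j)$, and the other bounded nonlinearities converge a.e., which allows us
to pass to the limit in the equations. The term of $\J_0$ containing $\sigma^j(T)$ is
weakly lower semicontinuous, and all other terms converge.
\end{proof}

\begin{thm}\label{thm:exist}
If $\alpha_9>0$, problem \eqref{eq:ocp} has a solution.
\end{thm}

\begin{proof}
Admissible pairs exist by Proposition~\ref{prop:wp}. Since $\J_0\ge0$, the controls of
a minimizing sequence are bounded in $L^2(Q)^2$, and Lemma~\ref{lem:compact} applies.
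\end{proof}

Next we approximate admissible pairs by pairs with bounded controls. For use in
Lemma~\ref{lem:initial}, we also smooth the initial datum. For $M\in\mathbb N$ let
$\varphi_0^M:=e^{\Delta/M}\varphi_0$. Then
\begin{equation}\label{eq:phi0M}
0\le\varphi_0^M\le\max\varphi_0,\qquad\varphi_0^M\to\varphi_0\ \text{ in }W,\qquad
\norm{\Delta\varphi_0^M}_\infty\le CM^{3/4}.
\end{equation}

\begin{prop}\label{prop:density}
Assume that $\max\varphi_0<N$, and let $(\cchi,(\varphi,\sigma,\uu,z))$ be admissible.
There are controls $\cchi^M$ with values in $[0,M]^2$ such that $\cchi^M\to\cchi$ in
$L^2(Q)^2$, and such that their states with initial tumor density $\varphi_0^M$ converge
to $(\varphi,\sigma,\uu,z)$ in $E\times E\times H^1(V_0)\times E$. In particular, the
costs converge.
\end{prop}

\begin{proof}
Write $\chi_1\ell(\varphi)=w\varphi$ with $w:=\chi_1(1-\varphi/N)$. Set
$w^M:=\min\{w,\delta M\}$ and $\chi_2^M:=\min\{\chi_2,M\}$. Let
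$(\varphi^M,\sigma^M,\uu^M,z^M)$ be given by Proposition~\ref{prop:wp} for the control
$(0,\chi_2^M)$, the additional term $-w^M\varphi^M$, and the datum $\varphi_0^M$. It is
also the state of the control $(\chi_1^M,\chi_2^M)$, where by Lemma~\ref{lem:sep}
\[
\chi_1^M:=\frac{w^M}{1-\varphi^M/N}\le\min\{M,w/\delta\}.
\]
Let $(\xi,\rho,\oomega,\zeta)$ be its difference with the given state. Then
\[
\partial_t\xi-\Delta\xi+w^M\xi
=F(\varphi^M,\sigma^M,z^M)-F(\varphi,\sigma,z)+(w-w^M)\varphi.
\]
Since $w^M\ge0$, we obtain, with $C$ independent of $M$,
\[
\norm\xi_{E(0,t)}\le o(1)+C\int_0^t\big(\norm\xi_H+\norm\rho_H+\norm\zeta_H\big).
\]
As $K$ is nondecreasing in $\sigma$, comparison gives $|\rho|\le C\,\PP f^M$, where
\[
f^M:=(1+\chi_2)(|\xi|+|\zeta|)+|\chi_2^M-\chi_2|.
\]
By \eqref{eq:maps} and H\"older's inequality,
\[
\norm\rho_{L^1(0,t;H)}\le o(1)+C\norm\xi_{L^2(0,t;H)}+C\norm\zeta_{L^2(0,t;H)}.
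\]
Together with \eqref{eq:mechlip}, this yields
$\norm\xi_{E(0,t)}^2\le o(1)+C\int_0^t\norm\xi_{E(0,\tau)}^2\dd\tau$. Hence $\xi$,
$\oomega$, and $\zeta$ tend to zero in the stated norms. By dominated convergence,
$f^M\to0$ and $\chi_1^M\to\chi_1$ in $L^2(Q)$. The energy estimate for $\rho$ then gives
$\rho\to0$ in $E$.
\end{proof}

\section{The adjoint system and bounded controls}\label{sec:adj}

Let $\cchi\in L^\infty(Q)^2$ with $\chi_2\ge0$, and evaluate all coefficients at its
state. In our notation, the adjoint system of \cite{CM} reads
\begin{subequations}\label{eq:adj}
\begin{align}
&-\partial_t\q-\Delta\q=\big(F_{,\varphi}-\chi_1\ell'(\varphi)\big)\q+\Phi,\label{eq:q}\\
&-\partial_t\rr-\Delta\rr+K_{,\sigma}\rr=F_{,\sigma}\q+\alpha_4(\sigma-\sigma_Q),
\label{eq:r}\\
&-\diver\big[-\A\eps(\partial_t\vv)+\B\eps(\vv)\big]
=-\diver\big[\alpha_6\gamma(\varphi)\eps(\uu)-\s\,\Psi_{,\eps}\big],\label{eq:v}\\
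&-\partial_t\s-\Delta\s+(\beta'+\pi')(z)\,\s+\B_{,z}\eps(\uu):\eps(\vv)=\Lambda.
\label{eq:s}
\end{align}
\end{subequations}
Here $\Psi_{,\eps}$ is the gradient with respect to symmetric matrices, and
\begin{align*}
\Phi&:=(\chi_2S_{,\varphi}-K_{,\varphi})\rr-\Psi_{,\varphi}\s
-\B_{,\varphi}\eps(\uu):\eps(\vv)+\alpha_1(\varphi-\varphi_Q)
+\tfrac{\alpha_6}2\gamma'(\varphi)|\eps(\uu)|^2,\\
\Lambda&:=F_{,z}\q+(\chi_2S_{,z}-K_{,z})\rr+\alpha_7(z-z_Q).
\end{align*}
The boundary and final conditions are
\begin{equation}\label{eq:adjbc}
\begin{gathered}
\partial_{\nnu}\q=\partial_{\nnu}\s=0,\qquad\partial_{\nnu}\rr=-\rr,\qquad\vv=\mathbf0,\\
\q(T)=\alpha_2(\varphi(T)-\varphi_\Omega)+\alpha_3,\quad
\rr(T)=\alpha_5(\sigma(T)-\sigma_\Omega),\quad\vv(T)=\mathbf0,\quad\s(T)=\alpha_8.
\end{gathered}
\end{equation}

\begin{prop}\label{prop:adj}
Problem \eqref{eq:adj}--\eqref{eq:adjbc} has a unique weak solution with
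$\q,\rr,\s\in H^1(V')\cap L^2(V)$ and $\vv\in H^1(W_0^{1,6})$. Moreover,
$\s\in L^2(W)$, and $\q\in H^1(0,T';H)\cap L^2(0,T';W)$ for every $T'<T$. With constants
independent of $\cchi$,
\begin{gather}
\norm{\vv(t)}_{W^{1,a}}\le C\big(1+\norm\s_{L^1(t,T;L^a)}\big)\qquad(a=2,6),
\label{eq:vest}\\
\norm\s_E+\norm\vv_{H^1(W^{1,6})}\le C\big(1+\norm\Lambda_{L^1(H)}\big).\label{eq:sest}
\end{gather}
\end{prop}

\begin{proof}
For given $\s\in E$, equation \eqref{eq:v} is a linear differential equation in
$W_0^{1,a}$. Estimate \eqref{eq:vest} follows from \eqref{eq:iso}, \eqref{eq:mech}, and
Gronwall's lemma. In particular,
\begin{equation}\label{eq:prod}
\big\lVert\,|\eps(\uu(t))|\,|\eps(\vv(t))|\,\big\rVert_H
\le C\big(1+\norm\s_{E(t,T)}\big).
\end{equation}
Given $(\hat\q,\hat\rr,\hat\s)\in E^3$, compute $\vv$ from $\hat\s$, insert these
functions into all zero-order terms, and solve the three resulting heat equations. This
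defines an affine map of $E^3$ whose linear part satisfies
\[
\norm{(\q,\rr,\s)}_{E(t,T)}\le C_{\cchi}\int_t^T
\norm{(\hat\q,\hat\rr,\hat\s)}_{E(\tau,T)}\dd\tau.
\]
So it has a unique fixed point. All zero-order terms belong to $L^2(Q)$ and $\s(T)$ is
constant, which gives the stated regularity. The energy estimate for \eqref{eq:s},
\eqref{eq:prod}, and Gronwall's lemma bound $\norm\s_E$. Then \eqref{eq:v} gives the
rest of \eqref{eq:sest}.
\end{proof}

For bounded controls the state is unique, and we denote the reduced cost by
$\mathrm J(\cchi)$.

\begin{thm}\label{thm:bounded}
Let $\mathcal C$ be a convex subset of $\{\cchi\in L^\infty(Q)^2:\chi_2\ge0\}$. Let
$\cchi^*$ be a local minimizer of $\mathrm J$ on $\mathcal C$ with respect to the
$L^\infty$ norm, with state $(\varphi^*,\sigma^*,\uu^*,z^*)$ and adjoint state
$(\q,\rr,\vv,\s)$. Then
\begin{equation}\label{eq:vi}
\int_Q\big(\alpha_9\chi_1^*-\ell(\varphi^*)\q\big)(\chi_1-\chi_1^*)
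+\int_Q\big(\alpha_9\chi_2^*+S(\varphi^*,z^*)\rr\big)(\chi_2-\chi_2^*)\ge0
\end{equation}
for every $\cchi\in\mathcal C$.
\end{thm}

\begin{proof}
For $\tau\in(0,1)$, let $(\xi,\rho,\oomega,\zeta)$ be the difference of the states of
$\cchi^*+\tau(\cchi-\cchi^*)$ and $\cchi^*$. It is $O(\tau)$ in the norms of
\eqref{eq:lip}. By \eqref{eq:sigmabound} and \eqref{eq:mech}, the scalar unknowns stay
in compact sets on which the nonlinearities are $C^{1,1}$. So the difference solves the
linearization of \eqref{eq:state} up to Taylor remainders, which are bounded by
\[
\begin{array}{ll}
C(\xi^2+\rho^2+\zeta^2+\tau^2)&\text{in \eqref{eq:phi} and \eqref{eq:sigma}},\\[2pt]
C(|\xi|+|\zeta|)|\eps(\oomega)|+C(\xi^2+\zeta^2)|\eps(\uu^*)|
&\text{under the divergence in \eqref{eq:u}},\\[2pt]
C(\xi^2+\zeta^2+|\eps(\oomega)|^2)&\text{in \eqref{eq:z}}.
\end{array}
\]
Test these equations with $\q,\rr\in L^\infty(H)$, with $\vv\in L^\infty(W_0^{1,6})$,
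and with $\s\in L^2(L^\infty)$, respectively. The remainders contribute $O(\tau^2)$,
because $\xi,\rho,\zeta$ are $O(\tau)$ in $L^2(L^4)\cap L^\infty(H)$ and
$\eps(\oomega)$ is $O(\tau)$ in $L^\infty(H)$. Integrating by parts in time and using
\eqref{eq:adj}--\eqref{eq:adjbc}, we find that the formal first variation of $\J_0$ in
the direction $(\xi,\rho,\oomega,\zeta)$ equals
\[
\tau\int_Q\Big[-\ell(\varphi^*)\q\,(\chi_1-\chi_1^*)
+S(\varphi^*,z^*)\rr\,(\chi_2-\chi_2^*)\Big]+O(\tau^2).
\]
The increment of $\J_0$ differs from this first variation by
\[
O(\tau^2)+\frac{\alpha_6}2\int_Q\xi\,|\eps(\uu^*)|^2
\int_0^1\big[\gamma'(\varphi^*+\theta\xi)-\gamma'(\varphi^*)\big]\dd\theta.
\]
The inner integral is bounded and tends to zero in measure, and
$|\eps(\uu^*)|^2\in L^2(Q)$. Hence this error is $o(\tau)$. Adding the control cost,
dividing by $\tau$, and letting $\tau\to0$ gives \eqref{eq:vi}.
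\end{proof}

\begin{remark}
The choice $\mathcal C=\Uad$ gives \cite[Theorem~6.2]{CM}. That theorem is stated with
$\alpha_9\cchi\cdot(\cchi-\cchi^*)$ in place of the smaller quantity
$\alpha_9\cchi^*\cdot(\cchi-\cchi^*)$, so it follows from \eqref{eq:vi}.
\end{remark}

\section{The approximating problems}\label{sec:approx}

In this section we assume \ref{H7} and fix a locally optimal pair
$(\cchi^*,(\varphi^*,\sigma^*,\uu^*,z^*))$, with cost $\J^*$. Problem $(\mathrm P_M)$
consists in minimizing
\[
\J+\tfrac12\norm{\varphi-\varphi^*}_{L^2(Q)}^2+\tfrac12\norm{\sigma-\sigma^*}_{L^2(Q)}^2
\]
over the controls with values in $[0,M]^2$, subject to \eqref{eq:nbhd}. The states are
computed with the initial tumor density $\varphi_0^M$.

\begin{lemma}\label{lem:conv}
For large $M$, problem $(\mathrm P_M)$ has a solution $\cchi^M$. As $M\to\infty$,
$\cchi^M\to\cchi^*$ strongly in $L^2(Q)^2$, and the states converge to
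$(\varphi^*,\sigma^*,\uu^*,z^*)$ in the sense of Lemma~\ref{lem:compact}.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:density}, $(\mathrm P_M)$ is feasible for large $M$, and the
upper limit of its values is at most $\J^*$. Solutions exist by
Lemma~\ref{lem:compact}. Take any subsequence that converges as in that lemma, with
weak limit $\cchi$. The limit pair satisfies \eqref{eq:nbhd}, and its penalized cost is
at most $\J^*$. Local optimality forces $\varphi=\varphi^*$ and $\sigma=\sigma^*$. By
Lemma~\ref{lem:mech} the two states coincide, and thus
$\norm\cchi_{L^2(Q)}\le\norm{\cchi^*}_{L^2(Q)}$.

The equations are affine in the control, so this state is also associated with
$(\cchi+\cchi^*)/2$. Local optimality and the strict convexity of the squared norm give
$\cchi=\cchi^*$. Finally, the lower semicontinuity of $\J_0$ gives
$\limsup\norm{\cchi^M}_{L^2(Q)}\le\norm{\cchi^*}_{L^2(Q)}$, so the convergence is strong.
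\end{proof}

Until Proposition~\ref{prop:limit}, $M$ is large, we omit the index $M$ from the
control and the state, and all constants are independent of $M$. The constraint
\eqref{eq:nbhd} is inactive and the penalty terms are of tracking type, so
Theorem~\ref{thm:bounded} applies with $\mathcal C=\{0\le\chi_1,\chi_2\le M\}$. The
adjoint system now has the extra term $\varphi-\varphi^*$ in $\Phi$ and the extra term
$\sigma-\sigma^*$ in \eqref{eq:r}. Both are bounded in $L^\infty(H)$. The pointwise form
of \eqref{eq:vi} is
\begin{equation}\label{eq:proj}
\chi_1=\min\{M,\ell(\varphi)\q^+/\alpha_9\},\qquad
\chi_2=\min\{M,S(\varphi,z)\rr^-/\alpha_9\}.
\end{equation}
By \ref{H7}, $|\q(T)|\le C$. For each fixed $M$ we have $\Phi\in L^\infty(H)$, so $\q$
is bounded by \eqref{eq:maps}. Together with Proposition~\ref{prop:adj}, this justifies
the chain rules below. We set
\[
m:=1+\frac{\delta^2}5\in\Big(1,\frac65\Big],\qquad y:=\sqrt{1+\q^2},\qquad
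\mu:=\chi_1\q\ge0,
\]
\[
\mathcal D:=y^m|\nabla\varphi|^2+y^{m-2}|\nabla\q|^2+\mu^{(m+1)/2}.
\]

\subsection{A weighted estimate}

\begin{lemma}\label{lem:weight}
For every Lipschitz function $\eta:\overline Q\to[0,1]$, a.e.\ in $(0,T)$,
\begin{multline}\label{eq:weight}
-\ddt\into\eta^2(N^2-\varphi^2)y^m+c\into\eta^2\mathcal D\\
\le C\into\big(\eta^2+|\partial_t\eta|+|\nabla\eta|^2\big)y^m
+C\into\eta^2|\Phi|y^{m-1}.
\end{multline}
\end{lemma}

\begin{proof}
Let $G(\varphi):=N^2-\varphi^2$ and $\psi(\q):=(1+\q^2)^{m/2}$. Then $G\ge\delta N^2$ by
Lemma~\ref{lem:sep}, $\psi'=m\q y^{m-2}$, and $\psi''\ge m(m-1)y^{m-2}$. Test
\eqref{eq:phi} with $\eta^2G'\psi$ and \eqref{eq:q} with $-\eta^2G\psi'$, and add. The
terms $\eta^2G'\psi'\nabla\varphi\cdot\nabla\q$ appear with opposite signs, and we are
left with
\begin{align*}
\ddt\into\eta^2G\psi={}&\into\eta^2\Big[2\psi|\nabla\varphi|^2+G\psi''|\nabla\q|^2
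+\chi_1\big(G\ell'\q\psi'-G'\ell\psi\big)\Big]\\
&+\into2\eta\nabla\eta\cdot\big(G\psi'\nabla\q-G'\psi\nabla\varphi\big)\\
&+\into\Big[2\eta\,\partial_t\eta\,G\psi+\eta^2G'F\psi
-\eta^2G\psi'(F_{,\varphi}\q+\Phi)\Big].
\end{align*}
A direct computation gives $G\ell'-G'\ell=(N-\varphi)^2\ge\delta^2N^2$. Since
$-G'\ell\ge0$, $\psi\ge\q^2y^{m-2}$, and $|G\ell'|\le N^2$, we deduce
\[
G\ell'\q\psi'-G'\ell\psi\ge\q^2y^{m-2}\,(mG\ell'-G'\ell)
\ge\tfrac45\delta^2N^2\,\q^2y^{m-2}.
\]
Moreover, $\chi_1\le C\q^+$ by \eqref{eq:proj}. Distinguishing the cases $\q\le1$ and
$\q>1$, we get
\[
\mu^{(m+1)/2}\le C\chi_1(\q^+)^m\le C\big(\chi_1\q^2y^{m-2}+1\big).
\]
The terms with $\nabla\eta$ are absorbed by Young's inequality, and \eqref{eq:weight}
follows.
\end{proof}

\begin{lemma}\label{lem:global}
We have $\rr^-\le C+C\,\PP^*|\q|$ and
\begin{gather}
\norm y_{L^\infty(L^m)\cap L^{m\lambda}(Q)\cap L^1(H)}+\int_Q\mathcal D
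+\norm\rr_E\le C,\label{eq:global1}\\
\norm\s_E+\norm\vv_{H^1(W^{1,6})}+\norm{\chi_2\rr}_{L^2(Q)}
+\norm\Phi_{L^2(Q)\cap L^\infty(L^{3m/2})}\le C,\label{eq:global2}\\
\norm{\PP^*|\Phi|}_{L^\infty(Q)}+\norm{\chi_2}_{L^\infty(H)}
+\norm\sigma_{L^\infty(Q)}\le C.\label{eq:global3}
\end{gather}
\end{lemma}

\begin{proof}
Take $\eta=1$ in \eqref{eq:weight}. The inequalities of H\"older, Gronwall, and Young
give
\begin{equation}\label{eq:eta1}
\norm{y^{m/2}}_{E(t,T)}^2+\int_t^T\!\!\into\mathcal D
\le C\big(1+\norm\Phi_{L^1(t,T;L^m)}\big)^m.
\end{equation}
By \eqref{eq:emb}, the left-hand side controls the $m$-th power of the norm of $y$ in
$L^\infty(t,T;L^m)\cap L^m(t,T;L^{3m})$. Define
\[
Y(t):=1+\norm{(\q,\s)}_{L^\infty(t,T;L^m)}+\norm{(\q,\s)}_{L^1(t,T;H)}.
\]
The energy estimate for \eqref{eq:r} and \eqref{eq:vest} give
$\norm\rr_{E(t,T)}+\norm{\vv(t)}_{V_0}\le CY(t)$. By \eqref{eq:mech}, the norm of
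$|\eps(\uu(t))||\eps(\vv(t))|$ in $L^{3/2}$ is then at most $CY(t)$. Comparison in
\eqref{eq:s} yields
\[
|\s|\le C+C\,\PP^*\big(|\Lambda|+|\eps(\uu)||\eps(\vv)|\big),
\]
and $\PP^*$ maps $L^1(t,T;L^m)$ into $L^\infty(t,T;L^m)\cap L^1(t,T;H)$, uniformly in
$t$. We combine these facts with the definitions of $\Phi$ and $\Lambda$. Since
$m\le6/5$,
\[
Y(t)\le C+C\int_t^TY+C\norm{\chi_2\rr}_{L^1(t,T;L^{6/5})}.
\]
The controls are bounded in $L^2(Q)$. So, by \eqref{eq:emb}, the last term is at most
\[
C\norm\rr_{L^2(t,T;L^3)}\le C\,Y(t)^{1/2}\Big(\int_t^TY^2\Big)^{1/4}.
\]
Thus $Y(t)^2\le C+C\int_t^TY^2$, and $Y$ is bounded. So is $\Phi$ in $L^1(L^m)$, and
\eqref{eq:global1} follows from \eqref{eq:eta1} and \eqref{eq:emb}.

Since $\sigma\ge0$, we have $\rr(T)\ge-C$. The tracking terms in \eqref{eq:r} are bounded
in $L^\infty(H)$ and $K_{,\sigma}\ge0$, so comparison and \eqref{eq:maps} give
$\rr^-\le C+C\PP^*|\q|$. Now $\q$ is bounded in $L^\infty(L^m)\cap L^{5/3}(Q)$. By
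\eqref{eq:maps}, $\rr^-$ is therefore bounded in $L^\infty(L^{3m})\cap L^4(Q)$. From
\eqref{eq:proj} we have $\chi_2\le C\rr^-$ and $|\chi_2\rr|\le C(\rr^-)^2$. Hence
$\chi_2\rr$ is bounded in $L^\infty(L^{3m/2})\cap L^2(Q)$, and $\Lambda$ is bounded in
$L^1(H)$. Then \eqref{eq:sest} bounds $\s$ and $\vv$, so that all other terms of $\Phi$
are bounded in $L^\infty(H)$. This proves \eqref{eq:global2}. Finally,
\eqref{eq:global3} follows from \eqref{eq:maps}, since $3m/2>3/2$, and from
\eqref{eq:sigmabound}.
\end{proof}

\subsection{Local estimates}

For $X=(x,t)$ and $X'=(x',t')$ let $d(X,X'):=\max\{|x-x'|,|t-t'|^{1/2}\}$. By
\eqref{eq:gauss},
\begin{equation}\label{eq:kernel}
\PP^*f(X)\le C\int_Qd(X,X')^{-n}f(X')\dd X'\qquad\text{for }f\ge0.
\end{equation}
For $X\in\overline Q$ and integers $j\ge0$, we put $R_j:=2^{-j}$ and
\[
Q_j(X):=\{X'\in Q:d(X,X')<R_j\},\qquad
A_j(X):=\Big(R_j^{-n-2}\int_{Q_j(X)}y^m\Big)^{1/m}.
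\]
The measure of $Q_j(X)$ is comparable to $R_j^{n+2}$. In particular, $A_j(X)\ge c$.

\begin{lemma}\label{lem:local}
Let $\vartheta:=(m-1)/(m+1)$. The following statements hold.
\begin{enumerate}[(i)]
\item At every time,
\begin{equation}\label{eq:upper}
-C\le\q\le C+C\,\PP^*\big(\ell'(\varphi)^-\mu\big).
\end{equation}
\item For $L\ge1$ and $0\le t<t'\le T$,
\begin{equation}\label{eq:spread}
\q(t)+C\ge e^{-CL(t'-t)}\,e^{(t'-t)\Delta}\min\{\q^+(t'),L\}.
\end{equation}
\item For $X\in\overline Q$ and $j\ge1$, omitting the argument $X$,
\begin{align}
\Big(R_j^{-n-2}\int_{Q_j}y^{m\lambda}\Big)^{1/(m\lambda)}&\le CA_{j-1},\label{eq:rh}\\
R_j^{-n}\int_{Q_j}\mu&\le C\big(R_{j-1}^2A_{j-1}\big)^\vartheta A_{j-1}.
\label{eq:super}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The control $\chi_1$ vanishes where $\q\le0$. Thus, in the weak sense,
\[
(-\partial_t-\Delta)\q^-\le C\q^-+|\Phi|,\qquad
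(-\partial_t-\Delta)\q^+\le C\q^++|\Phi|+\ell'(\varphi)^-\mu.
\]
Comparison and \eqref{eq:global3} give \eqref{eq:upper}.

(ii) Choose $C_0\ge0$ with $\q\ge-C_0$, and let
$\tilde\q:=\min\{\q,L\}+C_0\ge\min\{\q^+,L\}$. Where $\q<L$ we have $\chi_1\le CL$. As
the truncation is concave,
\[
(-\partial_t-\Delta)\tilde\q
\ge\mathbf 1_{\{\q<L\}}\big[(F_{,\varphi}-\chi_1\ell'(\varphi))\q+\Phi\big]
\ge-CL\tilde\q-C-|\Phi|.
\]
Duhamel's formula on $(t,t')$ and \eqref{eq:global3} give \eqref{eq:spread}.

(iii) Use \eqref{eq:weight} with a cutoff $\eta$ that equals $1$ on $Q_j$, vanishes on
$Q\setminus Q_{j-1}$, and satisfies $|\partial_t\eta|+|\nabla\eta|^2\le CR_j^{-2}$. Let
$b/2$ be the conjugate exponent of $3m/2$, so that $b<6$. By \eqref{eq:global2} and
interpolation, for every $\theta>0$,
\[
\into\eta^2|\Phi|y^{m-1}\le C\norm{\eta y^{m/2}}_b^2
\le\theta\norm{\nabla(\eta y^{m/2})}_H^2+C_\theta\norm{\eta y^{m/2}}_H^2.
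\]
Also $|\nabla(\eta y^{m/2})|^2\le C\eta^2\mathcal D+2|\nabla\eta|^2y^m$. We choose
$\theta$ small and integrate over $(t,T)$. The term at time $T$ is at most
$CR_j^n\le CR_j^nA_{j-1}^m$. We obtain
\[
\norm{\eta y^{m/2}}_E^2+\int_{Q_j}\mu^{(m+1)/2}\le CR_j^nA_{j-1}^m.
\]
Now \eqref{eq:rh} follows from \eqref{eq:emb}. H\"older's inequality gives
\[
\int_{Q_j}\mu\le C\big(R_j^nA_{j-1}^m\big)^{1-\vartheta}R_j^{(n+2)\vartheta},
\]
which is \eqref{eq:super} because $m(1-\vartheta)=1+\vartheta$.
\end{proof}

\subsection{An estimate at the initial time}

\begin{lemma}\label{lem:initial}
There is a constant $C$ with the following property. For every nonnegative
$\eta\in L^\infty(\Omega)$ and all sufficiently large $M$, depending on $\eta$,
\begin{equation}\label{eq:initial}
\into\q(0)\,\eta\le C\big(1+\norm\eta_H^2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: weighted gradient bounds.} Let
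$D:=|\nabla\varphi|+|\nabla\sigma|+|\nabla z|$. We claim that
\begin{equation}\label{eq:grad}
\int_Q\big(yD^2+y^{-1}|\nabla\q|^2\big)\le C.
\end{equation}
The terms with $\nabla\varphi$ and $\nabla\q$ are covered by \eqref{eq:global1}. In
particular, $\q$ is bounded in $L^1(W^{1,1})$. By \eqref{eq:upper}, we can add a constant
to $\q$ and obtain a function $\hat\q\ge y$. Let $a$ stand for $\sigma$ or $z$, and let
$f_a:=\partial_ta-\Delta a$. By \eqref{eq:mech} and \eqref{eq:global3}, $a$ and its
boundary flux $\partial_{\nnu}a$ are uniformly bounded, and $f_a$ is bounded in
$L^\infty(H)$. The mixed gradient terms cancel again, and
\[
\ddt\into a^2\hat\q+2\into\hat\q|\nabla a|^2
=2\into a\hat\q f_a+2\int_\Gamma a\hat\q\,\partial_{\nnu}a
+\into a^2\big(\ell'(\varphi)\mu-F_{,\varphi}\q-\Phi\big).
\]
The right-hand side is bounded in $L^1(0,T)$ by Lemma~\ref{lem:global} and the trace
theorem in $W^{1,1}$. Since $\hat\q$ is bounded in $L^\infty(L^1)$, this proves
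\eqref{eq:grad}.

\emph{Step 2: the Hamiltonian.} Define
\[
\mathcal H(\tau):=\max_{0\le\chi\le M}\Big(\tau\chi-\frac{\alpha_9}2\chi^2\Big),\qquad
\mathcal E(t):=\into\Big[\nabla\varphi\cdot\nabla\q
+\mathcal H\big(\ell(\varphi)\q\big)\Big](t).
\]
The function $\mathcal H$ is of class $C^1$. By \eqref{eq:proj},
$\mathcal H'(\ell(\varphi)\q)=\chi_1$ and $0\le\mathcal H(\ell(\varphi)\q)\le C\mu$. The
function $\mathcal E$ is locally absolutely continuous on $[0,T)$. Using \eqref{eq:phi}
and \eqref{eq:q} twice, we find
\begin{align*}
\mathcal E'&=\into\Big[(-\Delta\q+\chi_1\ell'\q)\,\partial_t\varphi
+(-\Delta\varphi+\chi_1\ell)\,\partial_t\q\Big]
=\into\Big[(F_{,\varphi}\q+\Phi)\,\partial_t\varphi+F\,\partial_t\q\Big]\\
&=\into\Big[\nabla F\cdot\nabla\q-\nabla(F_{,\varphi}\q)\cdot\nabla\varphi
+(F\ell'-F_{,\varphi}\ell)\mu+\Phi\,(\partial_t\varphi-F)\Big].
\end{align*}
We have $|\nabla F|+|\nabla F_{,\varphi}|\le CD$ and
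$D|\nabla\q|\le yD^2+y^{-1}|\nabla\q|^2$. Moreover, $\Phi$ and $\partial_t\varphi$ are
bounded in $L^2(Q)$. Hence \eqref{eq:grad} gives
$\int_0^T(|\mathcal E|+|\mathcal E'|)\le C$, and therefore
\begin{equation}\label{eq:E0}
\mathcal E(0)=\into\Big[\mathcal H\big(\ell(\varphi_0^M)\q(0)\big)
-\q(0)\Delta\varphi_0^M\Big]\le C.
\end{equation}

\emph{Step 3: conclusion.} Let $\Omega_1:=\{\varphi_0\le N/4\}$ and
$\Omega_2:=\Omega\setminus\Omega_1$. By comparison,
\[
\varphi\le e^{t\Delta}\varphi_0+\norm{\varphi_0^M-\varphi_0}_\infty+Ct,
\]
and $e^{t\Delta}\varphi_0$ is continuous on $\overline Q$. So $\varphi<N/2$, that is,
$\ell'(\varphi)>0$, within a fixed distance of $\Omega_1\times\{0\}$. Then
\eqref{eq:upper}, \eqref{eq:kernel}, and the $L^1$ bound on $\mu$ show that
$|\q(0)|\le C$ on $\Omega_1$. Thus $\Omega_1$ contributes at least $-C$ to
\eqref{eq:E0}, and at most $C\norm\eta_H$ to the left-hand side of \eqref{eq:initial}.

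On $\Omega_2$ we have $\ell(\varphi_0^M)\ge\delta N/8$. By \eqref{eq:phi0M}, the value
$\chi=(\eta+|\Delta\varphi_0^M|)/\ell(\varphi_0^M)$ lies in $[0,M]$ for large $M$. We
insert it into the definition of $\mathcal H$ and use $\q(0)\ge-C$. This shows that the
integrand in \eqref{eq:E0} is at least
\[
\q(0)\,\eta-C\big(1+\eta^2+|\Delta\varphi_0^M|^2\big)\qquad\text{on }\Omega_2.
\]
Since $\Delta\varphi_0^M$ is bounded in $H$, \eqref{eq:initial} follows.
\end{proof}

\subsection{Passage to the limit}

\begin{prop}\label{prop:limit}
There exist $\q\in L^\infty(L^m)$, $\rr,\s\in E$, and $\vv\in H^1(W_0^{1,6})$, with
$\mu:=\chi_1^*\q\in L^1(Q)$, that have the following properties.
\begin{enumerate}[(i)]
\item They solve \eqref{eq:adj}--\eqref{eq:adjbc} at the locally optimal pair, the three
parabolic equations being understood through Duhamel's formula.
\item The formulas \eqref{eq:formula} hold, and $\rr^-\le C+C\PP^*|\q|$.
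\item The estimates \eqref{eq:upper} (a.e.\ in $Q$), \eqref{eq:rh}, and
\eqref{eq:super} hold with $\varphi=\varphi^*$. For a.e.\ $t'$, \eqref{eq:spread} holds
for all $t\in[0,t')$ and all $L\ge1$.
\item $\q(0)\in H$.
\end{enumerate}
\end{prop}

\begin{proof}
We restore the index $M$ and pass to subsequences. By Lemma~\ref{lem:global}, the
zero-order terms of the three parabolic equations are bounded in $L^{(m+1)/2}(Q)$.
Moreover, $\q^M$ is bounded in $L^m(W^{1,m})$, because
$|\nabla\q|^m\le y^{m-2}|\nabla\q|^2+y^m$. By the Aubin--Lions theorem, $\q^M$, $\rr^M$,
and $\s^M$ converge a.e.\ in $Q$. The higher integrability in \eqref{eq:global1} gives
$y^M\to y$ in $L^m(Q)$ and $\mu^M\to\mu$ in $L^1(Q)$. Also $\vv^M$ converges weakly in
$H^1(W_0^{1,6})$.

By Lemma~\ref{lem:conv}, the controls and all coefficients converge a.e., the final data
converge weakly in $H$, and the two penalty terms tend to zero. The strains converge in
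$L^4(Q)$ by \eqref{eq:mech}. So the zero-order terms converge weakly in
$L^{(m+1)/2}(Q)$ to the expected limits, and we can also pass to the limit in
\eqref{eq:v}. This proves (i). Duhamel's formula further shows that
$\q^M(t)\rightharpoonup\q(t)$ in $L^m$ for every $t$.

Statements (ii) and (iii) follow from \eqref{eq:proj}, Lemmas~\ref{lem:global}
and~\ref{lem:local}, these convergences, and Fatou's lemma. In \eqref{eq:spread} we take
any $t'$ for which $\q^M(t')\to\q(t')$ a.e.\ in $\Omega$. Finally, the bounds
$\q(0)\ge-C$ and \eqref{eq:initial} pass to the limit. Choosing
$\eta=(2C)^{-1}\min\{\q^+(0),k\}$ in \eqref{eq:initial} and letting $k\to\infty$ gives
(iv).
\end{proof}

\section{Boundedness and first-order necessary optimality conditions}\label{sec:main}

In the next two statements we keep the setting of Section~\ref{sec:approx}, and $\q$ is
the function given by Proposition~\ref{prop:limit}. We call a point of $\overline Q$
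\emph{singular} if $\q$ is not essentially bounded in any of its neighborhoods.

\begin{lemma}\label{lem:conc}
If $X_0$ is singular, there is $c>0$ such that, for infinitely many $j$,
\begin{equation}\label{eq:conc}
\big|\{\q\ge cR_j^{-2}\}\cap Q_j(X_0)\big|\ge cR_j^{n+2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $nm<n+2$, for all $X,X'\in\overline Q$ we have
\[
\Big(R_j^{-n-2}\int_{Q_j(X)}d(\cdot,X')^{-nm}\Big)^{1/m}\le C\big(R_j+d(X,X')\big)^{-n}.
\]
By \eqref{eq:upper}, \eqref{eq:kernel}, Minkowski's inequality, and a dyadic
decomposition, it follows that
\[
A_j(X)\le C+C\int_Q\frac{\mu(X')\dd X'}{(R_j+d(X,X'))^n}
\le C+C\sum_{i=1}^jR_i^{-n}\int_{Q_i(X)}\mu.
\]
Inserting \eqref{eq:super}, we find a constant $C_1$, independent of $X$ and $j$, such
that
\[
A_j\le B_j:=C_1+C_1\sum_{i=0}^{j-1}(R_i^2A_i)^\vartheta A_i.
\]
Consequently,
\begin{equation}\label{eq:rec}
B_{j+1}\le\big(1+C_1(R_j^2A_j)^\vartheta\big)B_j
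\le\big(1+C_1(R_j^2B_j)^\vartheta\big)B_j.
\end{equation}

Suppose that $C_1(R_k^2B_k(X_0))^\vartheta<1$ for some $k$. As $B_k$ is continuous in
$X$, the same inequality holds for all $X$ near $X_0$. For these $X$, induction in
\eqref{eq:rec} gives $R_j^2B_j\le2^{k-j}R_k^2B_k$ for $j\ge k$. Hence
$B_{j+1}\le(1+2^{-\vartheta(j-k)})B_j$, and
\[
\sup_{j\ge k}A_j(X)\le CB_k(X)\le CR_k^{-2}.
\]
By Lebesgue's differentiation theorem, $y$ is then bounded near $X_0$, which is
excluded. So $R_j^2B_j(X_0)$ is bounded away from zero.

From now on $X=X_0$. If $R_j^2A_j\to0$, then \eqref{eq:rec} would give
$B_{j+1}\le2B_j$ for large $j$, and thus $R_j^2B_j\to0$. So $R_k^2A_k\ge c$ for
infinitely many $k$. For each such $k$, choose $j\le k$ with $A_j=\max_{i\le k}A_i$.
These indices $j$ tend to infinity, since $A_k\to\infty$, and they satisfy
\[
R_j^2A_j\ge c,\qquad A_{j-1}\le A_j.
\]
Let $Z_j:=\{y>\theta A_j\}\cap Q_j$. By H\"older's inequality and \eqref{eq:rh},
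\[
A_j^m\le C\theta^mA_j^m+C\big(R_j^{-n-2}|Z_j|\big)^{1-1/\lambda}A_j^m.
\]
For a small fixed $\theta>0$, this gives $|Z_j|\ge cR_j^{n+2}$. Since $\q$ is bounded
from below, we have $\q\ge cR_j^{-2}$ on $Z_j$ when $j$ is large.
\end{proof}

\begin{prop}\label{prop:bounded}
The function $\q$ belongs to $L^\infty(Q)$.
\end{prop}

\begin{proof}
By compactness of $\overline Q$, it suffices to exclude singular points. Suppose that
$X_0=(x_0,t_0)$ is singular. Let $j\to\infty$ along the indices of
Lemma~\ref{lem:conc}. Write $R:=R_j$, and let $\Omega(a):=\{x\in\Omega:|x-x_0|<a\}$.

By \eqref{eq:conc} and Fubini's theorem, there are a time $t_j\in(0,T)$ with
$|t_j-t_0|<R^2$ and a set $O_j\subset\Omega(R)$ with $|O_j|\ge cR^n$, such that
$\q(t_j)\ge cR^{-2}$ on $O_j$ and \eqref{eq:spread} holds for $t'=t_j$. Taking
$L=R^{-2}$, we obtain
\begin{equation}\label{eq:past}
\q(t)+C\ge cR^{-2}\,e^{(t_j-t)\Delta}\mathbf 1_{O_j}
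\qquad\text{if }t\ge0\text{ and }0<t_j-t\le4R^2.
\end{equation}

\emph{Case 1: $t_0=0$.} The function $e^{t_j\Delta}\mathbf 1_{O_j}$ has mass $|O_j|$. By
the upper bound in \eqref{eq:gauss}, at least half of this mass lies in
$\Omega(\kappa R)$, for a fixed large $\kappa$. So its norm in $H$ is at least
$cR^{n/2}$. Then \eqref{eq:past} gives $\norm{\q(0)+C}_H\ge cR^{n/2-2}\to\infty$. This
contradicts $\q(0)\in H$.

\emph{Case 2: $t_0>0$.} Fix $\kappa>1$, to be chosen below, and let
$I_j:=(t_0-3R^2,t_0-2R^2)$. For $t\in I_j$, both $t_j-t$ and $t_0-t$ lie in
$(R^2,4R^2)$. By \eqref{eq:past} and the lower bound in \eqref{eq:gauss}, for large $j$,
\begin{equation}\label{eq:lower}
\q(x,t)\ge c_\kappa R^{-2},\qquad P(t_0-t,x_0,x)\ge c_\kappa R^{-n}
\qquad\text{a.e.\ in }\Omega(\kappa R)\times I_j.
\end{equation}
On the other hand, since $\varphi^*\ge0$, equation \eqref{eq:phi} gives
\[
\PP\big(\chi_1^*\ell(\varphi^*)\big)=e^{t\Delta}\varphi_0+\PP F-\varphi^*\le C
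\qquad\text{a.e.\ in }Q.
\]
We approach $X_0$ through points where this bound holds and apply Fatou's lemma. This
yields
\[
\int_0^{t_0}\!\!\into P(t_0-t,x_0,x)\,\chi_1^*\ell(\varphi^*)\dd x\dd t<\infty.
\]
In particular, the part of this integral over $\Omega\times I_j$ tends to zero. By
\eqref{eq:formula} and Lemma~\ref{lem:sep},
$\chi_1^*\ell(\varphi^*)\ge\alpha_9^{-1}\delta^2(\varphi^*)^2\q^+$. With
\eqref{eq:lower}, we conclude that
\[
R^{-n-2}\int_{I_j}\int_{\Omega(\kappa R)}(\varphi^*)^2\to0.
\]
Choose $\tau_j\in I_j$ with $R^{-n/2}\norm{\varphi^*(\tau_j)}_{L^2(\Omega(\kappa R))}\to0$.
For $(x,t)\in Q_j(X_0)$ we have $R^2<t-\tau_j<4R^2$. We split $\varphi^*(\tau_j)$ into
its parts inside and outside $\Omega(\kappa R)$. Comparison and \eqref{eq:gauss} give
\[
\varphi^*(t)\le e^{(t-\tau_j)\Delta}\varphi^*(\tau_j)+CR^2
\le o(1)+Ce^{-c(\kappa-1)^2}\qquad\text{in }Q_j(X_0),
\]
with $c$ and $C$ independent of $\kappa$. Taking first $\kappa$ and then $j$ large, we
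get $\varphi^*<N/2$ in $Q_j(X_0)$. So $\ell'(\varphi^*)^-\mu$ vanishes there. By
\eqref{eq:upper} and \eqref{eq:kernel}, $\q$ is bounded in $Q_{j+1}(X_0)$. This
contradicts the choice of $X_0$.
\end{proof}

We can now state and prove our main result.

\begin{thm}[Optimality conditions without a priori bounds]\label{thm:main}
Let $n\in\{2,3\}$ and assume \ref{H1}--\ref{H7}. Then problem \eqref{eq:ocp} has a
solution. Every locally optimal pair $(\cchi^*,(\varphi^*,\sigma^*,\uu^*,z^*))$ has the
following properties.
\begin{enumerate}[(i)]
\item Both $\chi_1^*$ and $\chi_2^*$ belong to $L^\infty(Q)\cap L^2(0,T;V)$. In
particular, $\cchi^*$ has a unique state and a unique adjoint state $(\q,\rr,\vv,\s)$ in
the sense of Proposition~\ref{prop:adj}.
\item The functions $\q$ and $\rr^-$ are bounded, and a.e.\ in $Q$
\[
\chi_1^*=\frac1{\alpha_9}\,\varphi^*\Big(1-\frac{\varphi^*}N\Big)\q^+,\qquad
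\chi_2^*=\frac1{\alpha_9}\,S(\varphi^*,z^*)\,\rr^-.
\]
Consequently, the variational inequality \eqref{eq:vi} holds for every $\cchi\in\Up$.
\end{enumerate}
\end{thm}

\begin{proof}
Existence is Theorem~\ref{thm:exist}. Given a locally optimal pair, take
$(\q,\rr,\vv,\s)$ from Proposition~\ref{prop:limit}. By Proposition~\ref{prop:bounded},
$\q$ is bounded. Hence so is $\rr^-\le C+C\PP^*|\q|$, and by \eqref{eq:formula} so is
$\cchi^*$. All zero-order terms in \eqref{eq:q}, \eqref{eq:r}, and \eqref{eq:s} now
belong to $L^2(Q)$. Therefore $\q,\rr,\s\in H^1(V')\cap L^2(V)$, and $(\q,\rr,\vv,\s)$
is the solution given by Proposition~\ref{prop:adj}. Each factor in \eqref{eq:formula}
belongs to $L^\infty(Q)\cap L^2(V)$, and thus so do $\chi_1^*$ and $\chi_2^*$. Finally,
\eqref{eq:formula} implies that both integrands in \eqref{eq:vi} are nonnegative when
$\cchi\in\Up$.
\end{proof}

\begin{cor}
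Assume \ref{H1}--\ref{H7}. There is $M_*>0$ with the following property. If
$\underline{\chi_i}=0$ and $\overline{\chi_i}\ge M_*$ for $i=1,2$, and if
$C_{\mathrm{ad}}\ge M_*$, then the minimum of $\mathrm J$ over $\Uad$ equals the minimum
in \eqref{eq:ocp}, and every minimizer over $\Uad$ satisfies \eqref{eq:formula}.
\end{cor}

\begin{proof}
Take a solution of \eqref{eq:ocp}, and let $M_*$ exceed the norms of its control in
$L^\infty(Q)$ and in $L^2(V)$. This control belongs to $\Uad\subset\Up$. So the two
minima agree, and every minimizer over $\Uad$ solves \eqref{eq:ocp}.
\end{proof}

\begin{remark}\label{rem:alpha}
The proof of Proposition~\ref{prop:bounded} is by contradiction and gives no explicit
value of $M_*$. The assumption $\alpha_9>0$ is needed already for existence. Indeed, let
$\J=\frac12\norm\varphi_{L^2(Q)}^2$, with $\varphi_0\not\equiv0$ and $\max\varphi_0<N$.
The constant control $\chi_1=M$ gives $\varphi\le Ne^{(p^*-\delta M)t}$, so the infimum
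is zero. It is not attained, because every state is continuous in time with values in
$H$.
\end{remark}

We close by showing that the condition $\max\varphi_0<N$ cannot be dropped in three
dimensions.

\begin{ex}\label{ex:sharp}
Let $n=3$, $p=g=0$, $\varphi_0\equiv N$, and
$\J=\frac12\norm\varphi_{L^2(Q)}^2+\frac{\alpha_9}2\norm\cchi_{L^2(Q)}^2$. If $\chi_1$ is
bounded, then $\varphi\equiv N$ by uniqueness, and $\J\ge\frac12N^2|Q|$. We construct an
admissible pair that does better.

Fix $x_0\in\Omega$ and let $w(x,t):=P(t,x,x_0)$. Let $\Theta:[0,\infty)\to[0,N/2]$ be
smooth, concave, and nondecreasing, equal to the identity on $[0,N/4]$ and constant on
$[N/2,\infty)$. Put
\[
\varphi:=N-\Theta(w),\qquad\chi_1:=-\frac{\Theta''(w)|\nabla w|^2}{\ell(\varphi)}\ge0,
\qquad\chi_2:=0.
\]
Then $\varphi$ solves \eqref{eq:phi} with the Neumann condition for $t>0$, and
$\varphi(t)\to N$ in $H$ as $t\to0$. The control $\chi_1$ vanishes outside
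$Z:=\{N/4\le w\le N/2\}$, and $\chi_1\le C|\nabla w|^2$ on $Z$.

To see that $\chi_1\in L^2(Q)$, let $w_0$ be the heat kernel of $\RR^3$ with pole $x_0$.
Let $\eta\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $x_0$. Then $w=\eta w_0+\PP f$ with
the bounded function $f:=2\nabla\eta\cdot\nabla w_0+w_0\Delta\eta$. We have
$|\PP f|\le Ct$ and $\PP f\in L^2(W)$, so $\nabla\PP f\in L^4(Q)$ by the
Gagliardo--Nirenberg inequality. For small $t$, the points of $Z$ satisfy
$N/8\le\eta w_0\le N$. Hence they satisfy
\[
|x-x_0|^2\le Ct|\log t|,\qquad
|\nabla(\eta w_0)|^2=\frac{|x-x_0|^2}{4t^2}\,w_0^2\le C\,\frac{|\log t|}t.
\]
The integral of $|\nabla(\eta w_0)|^4$ over the time slice of $Z$ is therefore at most
$Ct^{-1/2}|\log t|^{7/2}$, which is integrable near $t=0$. Thus $\chi_1\in L^2(Q)$, and
consequently $\varphi\in H^1(H)\cap L^2(W)$. Lemma~\ref{lem:mech} and equation
\eqref{eq:sigma} provide the other components of a state. Note that $\varphi\equiv N$
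gives a second state for the same control.

Since $\varphi<N$ in $Q$, this pair costs less than $\frac12N^2|Q|$ when $\alpha_9>0$ is
small. For such $\alpha_9$, optimal pairs exist by Theorem~\ref{thm:exist}, and the
chemotherapy $\chi_1^*$ is unbounded in each of them.
\end{ex}

\end{document}
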